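\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{An Imry--Ma approach to the strong coupling transition in truncated billiards with randomly distributed scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planar billiard with $L$ independent, uniformly distributed point-like scatterers is considered, with the Hamiltonian truncated to the lowest $N$ modes. The strong coupling limit is taken, and $N\to\infty$ at fixed $l=L/N$. If the mode amplitudes are replaced by independent Gaussian variables, a transition of random matrix type occurs at $l=1$. Here the true modes are kept. It is proved that the transition stays at $l=1$ but is not of random matrix type, whatever the shape of the billiard. At $l=1$ the smoothed fraction of levels below a small scaled energy $\epsilon$ is at least $c\,\epsilon^{1/(2+\kappa)}$ with $\kappa>0$, instead of $\epsilon^{1/2}$. As $l$ approaches one from below, the $N-L$ states avoiding the scatterers concentrate on a vanishing fraction of the area. The bounds are one-sided, and the exact exponent is not determined.
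\end{abstract}

\section{Motivation}

In microwave resonators with randomly placed obstacles the intensity of a single mode can be mapped point by point, and localized modes have been seen in this way (Kudrolli et al 1995). A solvable model for such systems was proposed by St\"ockmann (2002). The Hamiltonian of a billiard with $L$ point-like scatterers is truncated to $N$ modes, and the amplitudes of the modes at the scatterers are replaced by independent Gaussian variables. For strong coupling the density of states then changes abruptly at $L=N$. St\"ockmann suggested a localization-delocalization transition at this point, noting that quantities such as the inverse participation ratio would be needed to decide the matter. The bulk correlations of the model were later found to be those of the Gaussian unitary ensemble for all couplings (Guhr and St\"ockmann 2004). For its hard edge see Claeys and Doeraene (2016).

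The Gaussian model has no geometry, however, and cannot tell where in the billiard a state lives. What does the transition look like if the truncation is kept, but the true wave functions are used?

For a ring this leads to random Vandermonde matrices. Their moments are known to differ from the Gaussian ones (Nordio et al 2007, Ryan and Debbah 2009), and for $L=N$ their smallest eigenvalue is at most of order $\exp(-c\sqrt N)$ (Tucci and Whiting 2014). For point scatterers in the lowest Landau level the density of states was calculated by Br\'ezin et al (1984). The last two results rest on the fact that the modes are analytic functions of a single variable, which is not so in a planar billiard. Deviations from the Gaussian law for related three-dimensional kernels were studied by Skipetrov and Goetschy (2011). We know of no published result on the critical behaviour in a planar billiard.

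In this paper it is shown that the Gaussian description of the transition fails by a power, for chaotic and integrable billiards alike. The mechanism is that of Imry and Ma (1975), made rigorous for spin systems by Aizenman and Wehr (1990). Close to the transition only a small fraction $F$ of the states avoids the scatterers, and these states can be counted locally in squares with a side of about $1/F$ wavelengths. Such a square holds about $1/F$ of them. It also holds about $1/F^2$ scatterers, and this number fluctuates by $1/F$. In two dimensions the fluctuations thus never become negligible. We shall show that they make a definite contribution on every scale, and that these contributions add up.

\section{The model}

By a billiard we mean a bounded connected open set in the plane. Its Hamiltonian is the Dirichlet Laplacian, with or without a fixed uniform magnetic field. Nothing is assumed about the classical dynamics.

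Let $H_0$ be the diagonal matrix of the lowest $N$ eigenvalues, in units of the mean level spacing. We dilate the billiard to area $N$, and denote by $\psi_1,\dots,\psi_N$ the corresponding eigenfunctions, orthonormal on the dilated billiard. The positions $r_1,\dots,r_L$ of the scatterers are independent and uniformly distributed. With $k_x=(\psi_1^*(x),\dots,\psi_N^*(x))^T$ the truncated Hamiltonian of St\"ockmann (2002) reads
\begin{equation}\label{H}
 H=H_0+\lambda NW,\qquad W=\sum_{j=1}^L k_{r_j}k_{r_j}^\dagger .
\end{equation}
Since $\|H_0\|\sim N$, we have $H/(\lambda N)=W+O(1/\lambda)$. In the strong coupling limit $\lambda\to\infty$ the density of states in the variable $z=E/(\lambda N)$ is therefore that of $W$.

For $L<N$ the states remaining at finite energy span the kernel of $W$, which consists of the superpositions of the modes vanishing at all scatterers. We call them the surviving states. The modes are real analytic, so that the kernel has dimension $N-L$ with probability one. If $\phi_1,\dots,\phi_{N-L}$ is an orthonormal basis of it, the intensity
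\begin{equation}\label{I}
 I(x)=\frac{N}{N-L}\sum_{\alpha=1}^{N-L}|\phi_\alpha(x)|^2
\end{equation}
is basis independent and has spatial average one. We shall also need the local Green function
\begin{equation}\label{K}
 K(x)=k_x^\dagger Gk_x,\qquad G=(W+\epsilon)^{-1},\qquad \epsilon>0 .
\end{equation}
When speaking of the distribution of $I$ or $K$, we take $x$ uniformly distributed and independent of the scatterers. Averages are denoted by $\av{\cdots}$.

\medskip\noindent
{\bf Proposition.} {\it Let $N\to\infty$ and $L/N\to l\in(0,\infty)$.

(a) For each $\epsilon>0$, $K$ converges in distribution. The averaged eigenvalue distribution of $W$ converges weakly to a probability measure $\nu_l$.

(b) $\nu_l(\{0\})=\max(1-l,0)$.

(c) For $l<1$, $I$ converges in distribution to a variable $I_l$ of mean one. Moreover $\epsilon K$ converges in distribution to $(1-l)I_l$, if first $N\to\infty$ and then $\epsilon\to0$.

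All these limits are the same for all billiards, and for the torus of section \ref{sec3}.}

\medskip\noindent
The proof is given in the appendix. By (b) the transition is at $l=1$, which is the critical sampling density of Landau (1967). To describe it we use the smoothed fraction of levels below $\epsilon$,
\begin{equation}\label{F}
 F(l,\epsilon)=\int\frac{\epsilon}{z+\epsilon}\dd\nu_l(z).
\end{equation}

Let us recall what happens if the components of $k_x$ are replaced by independent Gaussian variables of variance $1/N$. Then $\nu_l$ becomes the law of Marchenko and Pastur (1967), and
\begin{equation}\label{gauss}
 F(1,\epsilon)\sim\epsilon^{1/2},\qquad
 \int\frac{\mathrm{d}\nu_l(z)}{z}=\frac1{l-1}\quad(l>1),\qquad
 I_l=1\quad(l<1).
\end{equation}
With the true wave functions none of this survives. Here and below $c$ and $C$ denote positive constants whose values may change from line to line.

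\medskip\noindent
{\bf Theorem.} {\it There are absolute constants $\kappa,c,C>0$ such that the limits of the proposition have the following properties.

(i) For $0<\epsilon\le1$ and $1<l\le2$,
\begin{equation}\label{T1}
 F(1,\epsilon)\ge c\,\epsilon^{1/(2+\kappa)},\qquad
 \int\frac{\mathrm{d}\nu_l(z)}{z}\ge\frac{c}{(l-1)^{1+\kappa}} .
\end{equation}

(ii) For $\frac12\le l<1$,
\begin{equation}\label{T2}
 \Prob\left\{I_l\le C(1-l)^\kappa\right\}\ge c .
\end{equation}

(iii) For $\frac12\le l<1$ and $s\ge1$,
\begin{equation}\label{T3}
 \Prob\left\{I_l\ge e^{-s}\right\}\le\frac{C\,s^{1/2}}{|\ln(1-l)|^{1/4}} .
\end{equation}}

The first inequality excludes any bound $\nu_1([0,z])\le Cz^{b}$ with $b>1/(2+\kappa)$, and thus the inverse square root singularity of the Gaussian density of states. The region where $I\ge e^{-s}$ carries at least the fraction $1-e^{-s}$ of the total intensity. By (\ref{T3}) its relative area tends to zero as $l\to1$.

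\section{Adding one scatterer}\label{sec3}

Because of the proposition it is sufficient to treat one convenient system. We take the $N$ points $n\in\mathbb Z^2$ in a disc about the origin, and the modes $\psi_n(x)=T^{-1}e^{2\pi i n\cdot x/T}$ on a square torus of side $T=\sqrt N$. The scatterers form a Poisson process $\Lambda$ of intensity $l$. Then $k_x^\dagger k_x=1$ and $0\le K\le1/\epsilon$. All averages are translation invariant. In particular $\int\av{f(0,y)}\dd y=\int\av{f(y,0)}\dd y$ for the two-point quantities $f$ occurring below. Until further notice $N$ is finite.

For a function $X$ of the configuration, $X^y$ denotes its value after a scatterer has been added at $y$. A prime denotes differentiation with respect to $l$. For bounded $f$ and bounded real $X$ we have the standard relations
\begin{gather}
 \Big\langle\sum_{y\in\Lambda}f(y)\Big\rangle=l\int\av{f^y(y)}\dd y,\qquad
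 \av{X}'=\int\av{X^y-X}\dd y,\label{mecke}\\
 l\int\av{X^y-X}^2\dd y\;\le\;\Var X\;\le\; l\int\av{(X^y-X)^2}\dd y\label{var}
\end{gather}
(Last and Penrose 2017, chapters 4, 18 and 19). With $K(x,y)=k_x^\dagger Gk_y$, the formula for a perturbation of rank one reads
\begin{equation}\label{SM}
 K^y(x,z)=K(x,z)-\frac{K(x,y)K(y,z)}{1+K(y)} .
\end{equation}
For a parameter $t\ge1$ it follows that
\begin{equation}\label{g}
 \frac{t+K^y(x)}{t+K(x)}=1-g(x,y),\qquad
 g(x,y)=\frac{|K(x,y)|^2}{(t+K(x))(1+K(y))} .
\end{equation}
We introduce the three averages
\begin{equation}\label{three}
 F=\epsilon\av{K},\qquad h_t=\av{\frac{t}{t+K}},\qquad \Phi_t=\av{\ln(t+K)} .
\end{equation}
Since $\int k_xk_x^\dagger\dd x=1$, the first one is the finite $N$ version of (\ref{F}). The second one increases with $l$, because $K^y\le K$.

From $N-\epsilon\Tr G=\sum_{y\in\Lambda}K(y)$ and $K^y(y)=K(y)/(1+K(y))$ we obtain
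\begin{equation}\label{sum}
 F=1-l+lh_1 .
\end{equation}
Jensen's inequality gives $h_1\ge1/(1+F/\epsilon)$, and thus $F^2+\epsilon F\ge\epsilon$ at $l=1$. The Gaussian result (\ref{gauss}) corresponds to equality. To do better we have to show that $K$ fluctuates strongly.

Three more consequences of (\ref{mecke}) and (\ref{SM}) are needed. First, $\epsilon G^2\le G$ implies
\begin{equation}\label{lip}
 0\le\epsilon\int\left(K(x)-K^y(x)\right)\dd x\le1,\qquad\text{whence}\qquad -1\le F'\le0 .
\end{equation}
Second, equation (\ref{g}) gives
\begin{equation}\label{phi}
 -\Phi_t'=\int\av{-\ln(1-g(0,y))}\dd y\ge\int\av{g(0,y)+\tfrac12g(0,y)^2}\dd y .
\end{equation}
Third, let $g_1$ be the symmetric function obtained from $g(0,y)$ for $t=1$. Using $k_0^\dagger GWGk_0=\sum_{y\in\Lambda}|K(0,y)|^2$ and $K^y(0,y)=K(0,y)/(1+K(y))$ we find
\begin{equation}\label{beta}
 \av{\frac{k_0^\dagger GWGk_0}{1+K(0)}}
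 =l\int\av{\frac{g_1}{(1-g_1)(1+K(y))}}\dd y=lh_1' ,
\end{equation}
where in the last step the roles of $0$ and $y$ have been exchanged.

The geometry enters through the following deterministic bound. Let $\mu$ be any finite measure on the torus dominating a positive multiple of the area. The orthogonal projection $P$ in $L^2(\mu)$ onto the span of the modes has the kernel
\[
 K_\mu(x,y)=k_x^\dagger\Big(\int k_zk_z^\dagger\dd\mu(z)\Big)^{-1}k_y .
\]
Let $Q_\xi$ be the square $|x_1|,|x_2|\le\xi$, understood as the whole torus if $\xi\ge T/2$. Then
\begin{equation}\label{area}
 \iint_{x-y\notin Q_\xi}|K_\mu(x,y)|^2\dd\mu(x)\dd\mu(y)\le\frac{CN}{\xi},
\end{equation}
with $C$ independent of $\mu$.

To see this, let $U$ be the multiplication by $e^{2\pi ijx_1/T}$, $j\in\mathbb Z$. It is unitary in $L^2(\mu)$, and it maps all but $C|j|T$ of the modes to modes. Hence $(1-P)UP$ is a contraction of rank at most $C|j|T$, and its squared Hilbert--Schmidt norm obeys
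\begin{equation}\label{rank}
 \iint|K_\mu(x,y)|^2\Big(1-\cos\frac{2\pi j(x_1-y_1)}{T}\Big)\dd\mu(x)\dd\mu(y)\le C|j|T .
\end{equation}
For $\xi<T/2$ we average over $|j|\le\lceil T/\xi\rceil$. The averaged cosine is at most $1/4$ for $\xi\le|x_1-y_1|\le T/2$. Treating the second coordinate in the same way we arrive at (\ref{area}). Boundary counting of this kind is familiar from variance estimates for orthogonal polynomial ensembles (see e.\,g.\ Bardenet and Hardy 2020).

\section{A differential inequality}

In the Gaussian model $K$ equals $F/\epsilon$. For $l<1$ and $\epsilon\to0$ one then has $-F\Phi_t'\to1$, while $h_t$ and $h_1'$ tend to zero. The central step of this paper is that on the torus this situation cannot even be approached.

\medskip\noindent
{\bf Lemma.} {\it There is an absolute constant $\kappa\in(0,\frac12]$ such that on the torus, for all $N$, $\epsilon>0$, $t\ge1$ and $\frac12\le l\le1$,}
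\begin{equation}\label{key}
 \eta:=-F\Phi_t'-1+3h_t+3lh_1'\ \ge\ 2\kappa .
\end{equation}

The proof has three steps. If $\eta$ is small, a certain local quantity $p(x)$ is almost constant. Nevertheless it responds to the scatterers within a distance of order $1/F$. In two dimensions these two facts are incompatible.

\medskip\noindent
{\it (i) Consequences of a small $\eta$}

\smallskip
We put $\tr X=N^{-1}\av{\Tr X}$ and define
\begin{equation}\label{defs}
 n_x=\frac{G^{1/2}k_x}{\sqrt{t+K(x)}},\qquad
 \gamma(x,y)=|n_x^\dagger n_y|^2,\qquad
 A=\int n_xn_x^\dagger\dd x,\qquad a=FA .
\end{equation}
Then $|n_x|\le1$, $\gamma\le g$, $\tr A=1-h_t$ and $\tr A^2=\int\av{\gamma(0,y)}\dd y$. The matrix $D=\epsilon G$ obeys $0\le D\le1$ and $\tr D=F$. Since $G^{1/2}(1-D)G^{1/2}=GWG$, equation (\ref{beta}) gives $\tr A(1-D)\le lh_1'$. Hence
\begin{equation}\label{square}
 0\le F^{-1}\tr(a-D)^2\le F\tr A^2-1+2h_t+2lh_1' .
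\end{equation}
Together with (\ref{phi}) this yields
\begin{equation}\label{defect}
 \eta\ge F^{-1}\tr(a-D)^2+h_t+lh_1'+F\int\av{(g-\gamma)+\tfrac12g^2}\dd y ,
\end{equation}
where $g$ and $\gamma$ are taken at $(0,y)$. All terms on the right are non-negative.

Suppose that the lemma is false. Then there is a sequence of parameters $(N,\epsilon,t,l)$ along which $\eta\to0$. All limits in this section refer to this sequence. Each term in (\ref{defect}) tends to zero. From (\ref{square}) and $F\tr A^2\le1+\eta$ we get $F\tr A^2\to1$, and therefore $\tr A(a-1)\to0$.

Evaluating the trace in an eigenbasis of $a$ and using $D\le1$, we see that $\tr(a-1)_+^2\le\tr(a-D)^2$, where the subscript denotes the positive part. By the Schwarz inequality
\[
 \tr A(a-1)_+\le\left(F\tr A^2\right)^{1/2}\left(F^{-1}\tr(a-D)^2\right)^{1/2}\to0 .
\]
It follows that
\begin{equation}\label{flat}
 \tr A|a-1|\to0 .
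\end{equation}
Now let
\begin{equation}\label{p}
 \begin{gathered}
 R=(1+a)^{-1},\qquad R(x,y)=n_x^\dagger Rn_y,\qquad p(x)=R(x,x),\\
 w(x)=n_x^\dagger an_x=F\int\gamma(x,y)\dd y .
 \end{gathered}
\end{equation}
Note that $0\le p\le1$ and $2R-1=(1-a)/(1+a)$. For any function $f$ we have $\langle n_0^\dagger f(a)n_0\rangle=\tr Af(a)$. Thus (\ref{flat}) and $\av{1-|n_0|^2}=h_t\to0$ give
\begin{gather}
 \av{|w-1|}\to0,\qquad \av{|p-\tfrac12|}\to0,\qquad \Var p\to0,\label{const}\\
 F\int\av{|2R(0,y)-n_0^\dagger n_y|^2}\dd y=\tr\Big[A\,\frac{a(1-a)^2}{(1+a)^2}\Big]\le\tr A|a-1|\to0 .\label{close}
\end{gather}

\medskip\noindent
{\it (ii) The range of the kernels}

\smallskip
We choose $M=(\eta+\Var p)^{-1/4}$ and $\xi=M/F$, so that
\begin{equation}\label{M}
 M\to\infty,\qquad M^2\Var p\to0 .
\end{equation}
We apply (\ref{area}) to the measure
\begin{equation}\label{mu}
 \mathrm{d}\mu=\sum_{y\in\Lambda}\delta_y+\Big(\epsilon+\frac{F}{t+K(x)}\Big)\dd x .
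\end{equation}
Here $\int k_zk_z^\dagger\dd\mu=G^{-1/2}(1+a)G^{-1/2}$, whence
\begin{equation}\label{Kmu}
 K_\mu(x,y)=\sqrt{(t+K(x))(t+K(y))}\;R(x,y).
\end{equation}
Keeping only the last term of (\ref{mu}) in both integrations we obtain
\begin{equation}\label{range}
 F\int_{y\notin Q_\xi}\av{|R(0,y)|^2}\dd y\le\frac{C}{F\xi}=\frac CM\to0 .
\end{equation}
By (\ref{close}) and (\ref{range}) the functions $\sqrt F\,n_0^\dagger n_y$ and $2\sqrt F\,R(0,y)$ of $y$, and their restrictions to $Q_\xi$, differ by terms whose squared norm tends to zero on average. The first one has squared norm $w(0)$. Consequently
\begin{equation}\label{m}
 m(x)=F\int_{x+Q_\xi}\gamma(x,y)\dd y,\qquad
 \tilde m(x)=4F\int_{x+Q_\xi}|R(x,y)|^2\dd y
\end{equation}
both tend to one in probability.

\medskip\noindent
{\it (iii) The response to an additional scatterer}

\smallskip
According to (\ref{Kmu}) we have $p(x)=K_\mu(x,x)/(t+K(x))$. Let a scatterer be added at $y$. The number $F$, being an average, is not affected. The measure (\ref{mu}) acquires the term $\delta_y$, and its last term is multiplied at the point $z$ by $1/(1-g(z,y))\ge1+\gamma(z,y)$. Dropping part of this increase we get
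\begin{equation}\label{py}
 (1-g(x,y))\,p^y(x)\le n_x^\dagger R_yn_x,\qquad
 R_y=\left[1+a+(t+K(y))n_yn_y^\dagger+B_y\right]^{-1},
\end{equation}
where
\[
 B_y=F\int_{y+Q_\xi}\gamma(z,y)\,\mathbf 1_{w(z)\le2}\;n_zn_z^\dagger\dd z .
\]
Therefore
\begin{equation}\label{resp}
 p(x)-p^y(x)\ge n_x^\dagger(R-R_y)n_x-g(x,y)\,p^y(x).
\end{equation}
We multiply by $F$, integrate over $x\in y+Q_{2\xi}$, and average.

For the last term we note that (\ref{py}), $R_y\le R$ and $p^y\le1$ imply $p^y\le p+g$. By (\ref{defect}) and (\ref{const}) its contribution is at most
\begin{equation}\label{loss}
 \av{wp}+F\int\av{(g-\gamma)+g^2}\dd y\ \to\ \tfrac12 .
\end{equation}

For the first term we introduce
\[
 \begin{gathered}
 Y=R^{1/2}\Big(F\int_{y+Q_{2\xi}}n_xn_x^\dagger\dd x\Big)R^{1/2},\qquad
 B=R^{1/2}B_yR^{1/2},\\
 v=\sqrt{t+K(y)}\;R^{1/2}n_y,\qquad S=(1+vv^\dagger)^{-1}.
 \end{gathered}
\]
Then $0\le Y\le aR\le1$, and $R_y=R^{1/2}(S^{-1}+B)^{-1}R^{1/2}$. The inequality $1/(1+u)\le1-u+u^2$ for $u\ge0$ gives
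\[
 (S^{-1}+B)^{-1}\le S-SBS+SBSBS .
\]
Let $b_y^2=\Tr B_y^2$, which bounds $\Tr B^2$. Since $1-S$ is a contraction of rank one, the trace norm of $SBS-B$ is at most $2b_y$. Hence
\begin{equation}\label{gain}
 F\int_{y+Q_{2\xi}}n_x^\dagger(R-R_y)n_x\dd x\ \ge\ \frac{v^\dagger Yv}{1+|v|^2}+\Tr YB-2b_y-b_y^2 .
\end{equation}
The last two terms are negligible. Indeed, using $2\gamma(z,y)\gamma(z',y)\le\gamma(z,y)^2+\gamma(z',y)^2$,
\[
 \begin{aligned}
 b_y^2&\le F^2\iint\gamma(z,y)\gamma(z',y)\gamma(z,z')\,\mathbf 1_{w(z)\le2}\mathbf 1_{w(z')\le2}\dd z\dd z'\\
 &\le2F\int\gamma(z,y)^2\dd z ,
 \end{aligned}
\]
so that $\av{b_y^2}\le4\eta$ by (\ref{defect}). For the other two terms we have
\begin{equation}\label{two}
 \av{\frac{v^\dagger Yv}{1+|v|^2}}\ge\av{\frac{\tilde m/4}{p+1/(t+K)}},\qquad
 \av{\Tr YB}\ge\tfrac14\av{m\,\tilde m\,\mathbf 1_{w\le2}} .
\end{equation}
For the second inequality we have used that $z+Q_\xi\subset y+Q_{2\xi}$ for $z\in y+Q_\xi$, and have then exchanged the roles of $y$ and $z$.

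Now $m$, $\tilde m$ and $w$ tend to one in probability, $p$ tends to $1/2$, and $\av{1/(t+K)}\le h_t\to0$. By Fatou's lemma the lower limits of the two averages (\ref{two}) are at least $1/2$ and $1/4$. Subtracting (\ref{loss}) we end up with
\begin{equation}\label{quarter}
 \liminf\;F\int_{Q_{2\xi}}\av{p(0)-p^y(0)}\dd y\ \ge\ \tfrac14 .
\end{equation}

On the other hand, the area of $Q_{2\xi}$ is at most $16M^2/F^2$. By the Schwarz inequality and the left half of (\ref{var}), the expression in (\ref{quarter}) is at most $4M(\Var p/l)^{1/2}$. The factors $F$ have cancelled, and this is where the dimension two is used. The bound tends to zero by (\ref{M}). This contradiction proves the lemma.

\section{The density of states}

We now integrate the inequality (\ref{key}). Fix $\epsilon$ and $l\in[\frac12,1]$, and suppose that $t\ge1$ is such that $h_t(l)\le\kappa/3$. This requires $t\le1/\epsilon$, since $K\le1/\epsilon$. For intensities $u\in[\frac12,l]$ we then have $h_t(u)\le\kappa/3$ as well, and $F(l)\le F(u)\le F(l)+l-u$ by (\ref{lip}). The lemma gives
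\begin{equation}
 -\Phi_t'(u)\ge\frac{1+\kappa}{F(l)+l-u}-\frac{3h_1'(u)}{F(l)} .
\end{equation}
Equation (\ref{sum}) shows that $F(l)+l-\frac12\ge\frac12$ and $h_1(l)\le2F(l)$. Integrating from $\frac12$ to $l$, and using $\ln t\le\Phi_t\le\ln(2/\epsilon)$, we obtain
\begin{equation}
 \ln\frac{2}{\epsilon t}\ \ge\ \Phi_t(\tfrac12)-\Phi_t(l)\ \ge\ (1+\kappa)\ln\frac1{2F(l)}-6 .
\end{equation}
Thus $\epsilon t\le C_0F^{1+\kappa}$ with $C_0=8e^6$. For $t=1+C_0F^{1+\kappa}/\epsilon$ our supposition must therefore be false, which means that
\begin{equation}\label{main}
 h_t=\av{\frac{\epsilon+C_0F^{1+\kappa}}{\epsilon+C_0F^{1+\kappa}+\epsilon K}}\ \ge\ \frac\kappa3,\qquad \tfrac12\le l\le1 .
\end{equation}
This is our main estimate. The mean of $\epsilon K$ is $F$, but on a fixed fraction of the area $\epsilon K$ is only of order $\epsilon+F^{1+\kappa}$. The constants do not depend on $N$. By the proposition (\ref{sum}) and (\ref{main}) therefore hold in the limit $N\to\infty$, which is taken for the rest of this section.

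At $l=1$ we have $F=h_1\ge h_t/t$, and (\ref{main}) yields
\begin{equation}
 \epsilon F+C_0F^{2+\kappa}\ge\frac{\kappa\epsilon}{3} .
\end{equation}
Either $F\ge\kappa/6$ or $F^{2+\kappa}\ge\kappa\epsilon/(6C_0)$. In both cases $F(1,\epsilon)\ge c_1\epsilon^{1/(2+\kappa)}$ for $\epsilon\le1$, with an absolute constant $c_1>0$.

For $l=1+\delta$ we have $F(l,\epsilon)\ge F(1,\epsilon)-\delta$ from (\ref{lip}). If $\delta\le c_1/2$ we choose $\epsilon=(2\delta/c_1)^{2+\kappa}$ and get
\begin{equation}
 \int\frac{\mathrm{d}\nu_l(z)}z\ge\frac{F(l,\epsilon)}\epsilon\ge\frac\delta\epsilon=c\,\delta^{-1-\kappa}.
\end{equation}
For the remaining $\delta\le1$ the integral is at least $1/2$ by Jensen's inequality, since the mean of $\nu_l$ is at most $l$. This proves part (i) of the theorem.

\section{The surviving states}

Let now $l=1-\delta$ with $0<\delta\le\frac12$. We let $\epsilon\to0$ in the limiting form of (\ref{main}). By parts (b) and (c) of the proposition $F\to\delta$, and $\epsilon K\to\delta I_l$ in distribution, so that
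\begin{equation}
 \av{\frac{C_0\delta^\kappa}{C_0\delta^\kappa+I_l}}\ge\frac\kappa3 .
\end{equation}
Hence $I_l\le6C_0\delta^\kappa/\kappa$ with probability at least $\kappa/6$. This is part (ii).

To show that almost the whole billiard becomes dark we keep $\delta$ fixed and collect the fluctuations from all distances up to $1/\delta$. We return to the finite torus, with $T\ge1/\delta$. Let $\Pi$ be the projection onto the kernel of $W$, and $\Pi(x,y)=k_x^\dagger\Pi k_y$.

A non-zero trigonometric polynomial vanishes only on a set of measure zero. In any fixed space of such polynomials of dimension $\tilde N\ge N$, those vanishing on $\Lambda$ therefore form a subspace of dimension $(\tilde N-|\Lambda|)_+$ with probability one, and
\begin{equation}\label{dim}
 \av{(\tilde N-|\Lambda|)_+}\le\tilde N-lN+\sqrt N\le\tilde N-N+2\delta N .
\end{equation}
In particular $\av{\Pi(0,0)}\le2\delta$. We put $\theta=e^{-s}\delta$ and
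\begin{equation}
 X=\ln\frac{\Pi(0,0)+\theta}{\delta},\qquad
 \sigma(x,y)=\frac{\Pi(x,y)}{\sqrt{(\Pi(x,x)+\theta)(\Pi(y,y)+\theta)}} .
\end{equation}
Our aim is to bound $\alpha=\av{\sigma(0,0)}$.

Since $X\ge-s$ and $\av{e^X}\le3$, we have $\Var X\le Cs^2$. An additional scatterer at $y$ lowers $\Pi(0,0)$ by $|\Pi(0,y)|^2/\Pi(y,y)$, to be read as zero if $\Pi(y,y)=0$. Thus $X-X^y\ge|\sigma(0,y)|^2$, and (\ref{var}) gives
\begin{equation}\label{up}
 \int\chi(y)^2\dd y\le Cs^2,\qquad \chi(y)=\av{|\sigma(0,y)|^2}.
\end{equation}

A lower bound for $\chi$ follows by counting dimensions. For $1\le\xi\le1/\delta$ let $J=\lceil T/\xi\rceil$ and
\[
 u_\xi(x)=\frac1{J^2}\sum_{n\in\{0,\dots,J-1\}^2}e^{2\pi in\cdot x/T}.
\]
Then $|u_\xi|\le u_\xi(0)=1$ and $\int|u_\xi|^2\le\xi^2$. The operator $Z$ with the kernel $\sigma(x,y)u_\xi(x-y)$ is positive, and
\[
 \av{\Tr Z}=N\alpha,\qquad \av{\Tr Z^2}=N\int\chi\,|u_\xi|^2 .
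\]
Up to the common factor $(\Pi(x,x)+\theta)^{-1/2}$, the functions in its range vanish on $\Lambda$ and have their frequencies in the original disc enlarged by $\{0,\dots,J-1\}^2$. This set has at most $N(1+C/\xi)$ points. By (\ref{dim}) the mean rank of $Z$ is at most $CN/\xi$. We now use $\av{\Tr Z}^2\le\av{\operatorname{rank}Z}\av{\Tr Z^2}$, the inequality behind the bound of Welch (1974), and obtain
\begin{equation}\label{low}
 \int\chi\,|u_\xi|^2\ge c\,\alpha^2\xi .
\end{equation}

Let $\xi$ run through the values $2^j\le1/\delta$, $j\ge0$, and let $j_0\ge|\ln\delta|$ be their number. The function $f=\sum_j2^{-j}|u_{2^j}|^2$ obeys
\[
 \int f^2\le\sum_{i,j}2^{-|i-j|}\le3j_0 .
\]
From (\ref{low}), (\ref{up}) and the Schwarz inequality we get
\begin{equation}
 c\,\alpha^2j_0\le\int\chi f\le Cs\sqrt{j_0},\qquad\text{whence}\qquad \alpha\le\frac{Cs^{1/2}}{|\ln\delta|^{1/4}} .
\end{equation}
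For $N\to\infty$, $\alpha$ tends to $\av{I_l/(I_l+e^{-s})}$, which is at least $\frac12\Prob\{I_l\ge e^{-s}\}$. This proves part (iii), and completes the proof of the theorem.

We finally note the consequence for the inverse participation ratio. In any billiard, and for any orthonormal basis of surviving states, the Schwarz inequality gives
\[
 \mathcal P:=\frac{N}{N-L}\sum_\alpha\int|\phi_\alpha|^4\ge\frac1N\int I^2 .
\]
It also gives $(1-e^{-1})^2\le\av{I_l^2}\Prob\{I_l\ge e^{-1}\}$. Hence
\begin{equation}\label{ipr}
 \liminf_{N\to\infty}\av{\mathcal P}\ge c\,|\ln(1-l)|^{1/4},\qquad \tfrac12\le l<1 .
\end{equation}
For complex Gaussian amplitudes the mean of $\mathcal P$ is two for all $l<1$.

\section{Discussion}

We have found that the Gaussian model puts the transition at the right place but does not describe its neighbourhood. This is not in conflict with the conjecture that any fixed number of chaotic wave functions have independent Gaussian amplitudes. The model needs the joint distribution of all $N$ amplitudes at a random point, which lives on a two-dimensional surface. Their spatial correlations add up to the kernel $k_x^\dagger k_y$, and this kernel alone determines $\nu_l$ and $I_l$. It is asymptotically the same in every billiard, so that chaos plays no role.

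The limitations of the result are the following.

(i) It concerns the Hamiltonian truncated to the lowest $N$ modes. The limits $\lambda\to\infty$ and $N\to\infty$ are taken before the transition is approached. Nothing is claimed for renormalized point interactions, or for a fixed number $N-L$ of surviving states.

(ii) Equations (\ref{T3}) and (\ref{ipr}) support the idea that the point $L=N$ has to do with localization, although the effect is seen on the side $L<N$. They do not imply that individual states decay exponentially.

(iii) The bounds are one-sided, and no numerical value of $\kappa$ has been derived. In the opposite direction we have shown only that $F(1,\epsilon)\to0$ as $\epsilon\to0$. In three dimensions the last step of the proof of the lemma fails, and the Gaussian exponent may well be correct there.

We close with a guess for the true exponent. {\it The following argument is heuristic and is not part of the results.} For a small wave vector $q$, conjugate to $x$ through $e^{2\pi iq\cdot x}$, the fraction of modes shifted out of the disc is $2|q|/\sqrt\pi$. If the rank bound behind (\ref{rank}) is attained, a fluctuation of the scatterer density should change $\ln K$ with the response $\sqrt\pi/(2|q|)$, for $F\ll|q|\ll1$. Then $\ln K$ would be a logarithmically correlated Gaussian field of variance $(\pi^2/2)\ln(1/F)$, much as for Dirac fermions in a random vector potential (Chamon et al 1996, Motrunich et al 2002). At $l=1$ this field is essentially confined to an interval of length $\ln(1/\epsilon)$, and should reach either end with a probability of about $F$. This suggests
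\begin{equation}
 F(1,\epsilon)=\epsilon^{1/(2\pi)+o(1)} .
\end{equation}
A proof would require, among other things, an upper bound on the response, which the present method does not provide.

\appendix
\section{The large $N$ limit}

To prove the proposition we use the local Weyl law (H\"ormander 1968). Let $e(x,y,E)$ be the kernel of the spectral projection onto energies up to $E$ for the undilated billiard, in the units of the Laplacian. Then for $E\to\infty$
\begin{equation}\label{weyl}
 \frac1E\,e\Big(x+\frac u{\sqrt E},\,x+\frac v{\sqrt E},\,E\Big)\to\frac1{4\pi^2}\int_{|q|\le1}e^{iq\cdot(u-v)}\dd q ,
\end{equation}
uniformly for $x$ in compact subsets of the billiard and for bounded $u,v$. The modulus of the heat kernel is bounded by the free heat kernel, so that $e(x,x,E)\le CE$ everywhere. Weyl's formula for the number of levels follows by dominated convergence. It does not matter whether the truncation splits a degenerate level, since by (\ref{weyl}) a single level contributes $o(E)$.

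After the dilation the kernel $k_N(x,y)=k_x^\dagger k_y$ is thus uniformly bounded. Outside an arbitrarily small fraction of the area, and for bounded $|x-y|$, it is uniformly approximated for large $N$ by $k(x-y)$, where
\begin{equation}
 k(x)=\frac{J_1(2\sqrt\pi|x|)}{\sqrt\pi|x|},\qquad k(0)=\int k^2=1 .
\end{equation}
Moreover $\iint|k_N|^2=N$. The same statements are evident on the torus, where we may condition on the number $L$ of scatterers, since $L/N\to l$ in probability.

\medskip\noindent
{\it Part (a).} Put $r_0=x$, and let $\Gamma$ be the matrix with the elements $k_N(r_i,r_j)$, $0\le i,j\le L$. The Schur complement formula gives
\begin{equation}
 \frac1{1+K(x)}=\epsilon\,(\Gamma+\epsilon)^{-1}_{00} .
\end{equation}
Divide the plane into squares of side $b$. Let $\tilde\Gamma_{ij}=k(r_i-r_j)$ if $r_i$ and $r_j$ lie in the same square and this square is contained in the billiard, and $\tilde\Gamma_{ij}=0$ otherwise. Both matrices are positive semidefinite. Expanding the square and using the above properties of $k_N$, we find
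\begin{equation}\label{HS}
 \frac{\av{\Tr(\Gamma-\tilde\Gamma)^2}}{L+1}\ \to\ l\Big(1-\frac1{b^2}\int_{[0,b]^2}\int_{[0,b]^2}k(x-y)^2\dd x\dd y\Big).
\end{equation}
The right-hand side vanishes for $b\to\infty$. By the resolvent identity and the symmetry in $r_0,\dots,r_L$, the mean square difference between $\epsilon(\Gamma+\epsilon)^{-1}_{00}$ and $\epsilon(\tilde\Gamma+\epsilon)^{-1}_{00}$ is at most $\epsilon^{-2}$ times the left-hand side.

The second of these variables depends only on $r_0$ and the scatterers in its square, which converge to a Poisson process of intensity $l$. Letting first $N\to\infty$ and then $b\to\infty$, we conclude that $K$, which is bounded by $C/\epsilon$, has a limiting distribution depending only on $l$ and $\epsilon$.

The averaged eigenvalue distributions of $W$ have bounded means. Their Stieltjes transforms at $-\epsilon$ equal $\av K$, and converge for all $\epsilon>0$. Hence they converge weakly.

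\medskip\noindent
{\it Part (b).} Let $\nu=\nu_l(\{0\})=\lim_{\epsilon\to0}F(l,\epsilon)$. By (\ref{sum}) we have $\nu\ge1-l$. It is therefore sufficient to show that $\nu>0$ implies $h_1\to0$, for $N\to\infty$ followed by $\epsilon\to0$, since then $\nu=1-l$.

We work on the torus with $f(x)=\epsilon K(x)$. Let $Q$ be a square of side $b$, and $X=\int_Qf$. By (\ref{lip}) we have $0\le X-X^y\le1$, and (\ref{var}) gives
\[
 \Var X\le l\int\av{X-X^y}\dd y=-lb^2F'\le lb^2 .
\]
For large $N$ we have $\av X\ge\frac34\nu b^2$. By Chebyshev's inequality $\max_Qf\ge\nu/2$, except with probability at most $16l/(\nu b)^2$.

The function $f$ takes values in $[0,1]$ and has uniformly bounded frequencies. It thus extends to an entire function with $|f(x+iy)|\le e^{C|y|}$. The entire functions obeying this bound and $\max_Q|f|\ge\nu/2$ form a compact family, and each of them vanishes only on a subset of $Q$ of measure zero. Hence the area of $\{x\in Q:|f(x)|\le\sqrt\epsilon\}$ tends to zero with $\epsilon$, uniformly in the family. By translation invariance
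\[
 \limsup_{\epsilon\to0}\,\limsup_{N\to\infty}\,\Prob\{K\le\epsilon^{-1/2}\}\le\frac{16l}{(\nu b)^2} .
\]
Since $b$ is arbitrary, $h_1\to0$.

\medskip\noindent
{\it Part (c).} In any billiard, and on the torus, we have $0\le\Pi(x,x)\le\epsilon K(x)\le C$. The mean of $\epsilon K(x)-\Pi(x,x)$ tends to $F(l,\epsilon)-(1-l)$ for $N\to\infty$, and by (b) this vanishes for $\epsilon\to0$. Together with (a) it follows that $\Pi(x,x)$ converges in distribution, and that its limit is the iterated limit of $\epsilon K$. This limit has mean $1-l$, and we call it $(1-l)I_l$. Since $\Pi(x,x)=(1-L/N)I(x)$, the proposition is proved.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}
\item Aizenman M and Wehr J 1990 {\it Commun. Math. Phys.} {\bf 130} 489
\item Bardenet R and Hardy A 2020 {\it Ann. Appl. Probab.} {\bf 30} 368
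\item Br\'ezin E, Gross D J and Itzykson C 1984 {\it Nucl. Phys. B} {\bf 235} 24
\item Chamon C, Mudry C and Wen X-G 1996 {\it Phys. Rev. Lett.} {\bf 77} 4194
\item Claeys T and Doeraene A 2016 Gaussian perturbations of hard edge random matrix ensembles, arXiv:1601.00511
\item Guhr T and St\"ockmann H-J 2004 A supersymmetry approach to billiards with randomly distributed scatterers II: Correlations, arXiv:cond-mat/0405062
\item H\"ormander L 1968 {\it Acta Math.} {\bf 121} 193
\item Imry Y and Ma S-K 1975 {\it Phys. Rev. Lett.} {\bf 35} 1399
\item Kudrolli A, Kidambi V and Sridhar S 1995 {\it Phys. Rev. Lett.} {\bf 75} 822
\item Landau H J 1967 {\it Acta Math.} {\bf 117} 37
\item Last G and Penrose M 2017 {\it Lectures on the Poisson Process} (Cambridge: Cambridge University Press)
\item Marchenko V A and Pastur L A 1967 {\it Math. USSR Sb.} {\bf 1} 457
\item Motrunich O, Damle K and Huse D A 2002 {\it Phys. Rev. B} {\bf 65} 064206
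\item Nordio A, Chiasserini C-F and Viterbo E 2007 Bandlimited field reconstruction for wireless sensor networks, arXiv:0707.1954
\item Ryan {\O} and Debbah M 2009 {\it IEEE Trans. Inf. Theory} {\bf 55} 3115
\item Skipetrov S E and Goetschy A 2011 {\it J. Phys. A} {\bf 44} 065102
\item St\"ockmann H-J 2002 A supersymmetry approach to billiards with randomly distributed scatterers, arXiv:cond-mat/0207351
\item Tucci G H and Whiting P A 2014 {\it J. Theor. Probab.} {\bf 27} 826 (arXiv:1202.3184)
\item Welch L R 1974 {\it IEEE Trans. Inf. Theory} {\bf 20} 397
\end{list}

\end{document}
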